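# Out-of-Focus Deconvolution: Optimal Radii and Full Lebesgue Measure Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A periodic image is averaged over discs of known radius $a$ and observed in white noise of level $n^{-1/2}$. For the one-dimensional analogue, the boxcar, rational widths destroy identifiability, while almost every width is as good as a badly approximable one up to logarithms. We show that the plane behaves in the opposite way. For a Besov ball $B^s_{q,r}$ and $L^p$-loss with $1\le p\le q<\infty$, no radius gives a minimax risk of smaller order than $n^{-s/(2s+6)}$. This order is attained exactly when the blur is injective, $a^2$ is rational, and the circle of radius $2a$ has no rational point whose denominator is divisible by 4. Such radii are dense and include $a=1/4$. Whenever $a^2$ is irrational, a fixed power of $n$ is lost for infinitely many $n$; here we use an equidistribution theorem of Lindenstrauss, Mohammadi, Wang and Yang. For almost every $a$ the risk is $n^{-s/(2s+7)+o(1)}$. We also find the exponent for almost every $a$ when $q<p$, $q\le2$ and $s>2/q-2/p$. An adaptive estimator attains these almost-everywhere exponents when $\min(p,q)\le2$.

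**Key Words and Phrases.** Adaptive estimation, Bessel zeros, deconvolution, minimax rate, Oppenheim conjecture.

## 1 Introduction

Let $f$ be a real function on $\mathbb T^2=\mathbb R^2/\mathbb Z^2$, and suppose that the data are

$$Y_n(dt)=f\star b(t)\,dt+n^{-1/2}W(dt),\qquad t\in\mathbb T^2, \tag{1}$$

where $W$ is Gaussian white noise and, for a known radius $a>0$,

$$f\star b(t)=\frac1{\pi a^2}\int_{|u|\le a}f(t-u)\,du. \tag{2}$$

Averaging over a disc is the standard description of an out-of-focus lens, as averaging over an interval is of motion blur; see Bertero and Boccacci (1998). Both kernels have Fourier transforms with zeros. In a periodic model, the difficulty of recovering $f$ depends on how close the integer frequencies come to these zeros.

For the interval, or boxcar, a rational width erases some frequencies. Johnstone and Raimondo (2004) found the minimax $L^2$ rate over Sobolev ellipsoids for badly approximable widths, and showed that almost every width gives the same rate up to logarithms. Johnstone, Kerkyacharian, Picard and Raimondo (2004) obtained adaptive $L^p$ bounds over Besov balls for badly approximable widths. Kerkyacharian, Picard and Raimondo (2007), [KPR] below, asked whether this arithmetic assumption matters, and proved that their bounds change only by logarithms on a set of widths of full measure. Other work treats several boxcar channels (De Canditiis and Pensky, 2006; Pensky and Sapatinas, 2011) and Fourier zeros on the real line (Belomestny and Goldenshluger, 2021). We know of no minimax result for the disc model (1)–(2).

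We answer the question of [KPR] for the disc. The arithmetic of the radius changes the *exponent* of the rate, and all the best radii have rational squares. For smoothness $s$ measured in $L^q$, and loss in $L^p$-norm with $p\le q<\infty$, the minimax risk of an injective blur is of order

$$
\begin{array}{ll}
n^{-s/(2s+6)}\ \text{ or }\ (n^{-1}\log n)^{s/(2s+6)} & \text{if } a^2\in\mathbb Q,\\[2pt]
\text{at least } n^{-s/(2s+6+\kappa)}\text{ for infinitely many } n & \text{if } a^2\notin\mathbb Q,\\[2pt]
n^{-s/(2s+7)+o(1)} & \text{for almost every } a.
\end{array} \tag{3}
$$

Here $\kappa>0$ is an absolute constant, and a condition on the rational points of a circle decides between the two orders in the first line.

The reason is that an eigenvalue of (2) is exceptionally small when the ternary form $64a^2(l_1^2+l_2^2)-z^2$ takes a value near $-12/\pi^2$. If $a^2$ is rational, this is prevented by the irrationality of $\pi^2$. If $a^2$ is irrational, the values of the form are dense, by the theorem of Margulis (1987) that settled the Oppenheim conjecture.

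We count these values with the averaging method of Dani and Margulis (1993) and Eskin, Margulis and Mozes (1998). For the second line of (3) we also use a theorem from the preprint of Lindenstrauss, Mohammadi, Wang and Yang (2025), [LMWY] below. The third line requires values within $N^{-1+\varepsilon}$ of the target at height $N$, for almost every member of a one-parameter family. For such families, Bourgain (2016) obtained values of size $N^{-1+\varepsilon}$ under the Lindelöf hypothesis, and of size $N^{-2/5+\varepsilon}$ without it. For our family we obtain the full exponent unconditionally.

Section 2 defines the estimator and states the arithmetic estimates. The rates are in Section 3, explicit radii in Section 4 and proofs in Section 5. The Appendix states the quoted results from number theory and dynamics.

## 2 Preliminaries

We write $x\ll y$ if $x\le Cy$, and $x\asymp y$ if $x\ll y\ll x$. Unless called absolute, constants may depend on $a$, the loss and the function class.

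### 2.1 Disc deconvolution in a periodic setting

Put $e_l(t)=e^{2\pi i l\cdot t}$ for $l\in\mathbb Z^2$. The Fourier coefficients of (1) are $y_l=b_lf_l+n^{-1/2}\xi_l$, where $\xi_l=\int\bar e_l\,dW$ and

$$b_0=1,\qquad b_l=\frac{J_1(2\pi a|l|)}{\pi a|l|}\quad(l\ne0).$$

**Definition 1.** The radius $a$ is *admissible* if no $b_l$ vanishes.

Only countably many radii are inadmissible, and for them $f$ is not identifiable. For admissible $a$, set $C_j=\{l:|l|\le2^j\}$ and

$$V(N)=\sum_{|l|\le N}b_l^{-2},\qquad \tau_j=\sum_{l\in C_j}|b_l|^{-1},\qquad M_j=\#C_j\asymp4^j .$$

### 2.2 Besov spaces of periodic functions

Fix a smooth, radial, radially nonincreasing function $\chi$, equal to 1 on $|x|\le1/2$ and to 0 on $|x|\ge1$. Let $\chi_0=\chi$ and $\chi_j(x)=\chi(2^{-j}x)-\chi(2^{1-j}x)$ for $j\ge1$. Put $\Delta_jf=\sum_l\chi_j(l)f_le_l$.

For $s,D>0$ and $1\le q,r\le\infty$, the ball $B^s_{q,r}(D)$ consists of the real functions for which $(2^{js}\|\Delta_jf\|_q)_{j\ge0}$ has $\ell^r$-norm at most $D$. Throughout, we assume that

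$$1\le p<\infty,\qquad s>(2/q-2/p)_+ . \tag{4}$$

The minimax risk is

$$\mathcal R_n(a)=\inf_{\hat f}\ \sup_{f\in B^s_{q,r}(D)}\big(\mathbf E\|\hat f-f\|_p^p\big)^{1/p}.$$

### 2.3 An adaptive estimator

At each level we look for the sparsest function that agrees with the data, however many of the worst frequencies are discarded. The use of sup-norm constraints is in the spirit of Candès and Tao (2007).

Let $\bar p=\min(p,2)$, $\eta^2=32(p+2)$ and $2^{j_1}\le n<2^{j_1+1}$. For $j\le j_1$, let $\mathcal T_j$ be the space of complex trigonometric polynomials with spectrum in $C_j$, and let $X_j=\sum_l\chi_j(l)b_l^{-1}y_le_l$.

For $1\le L\le M_j$, let $\Pi_{j,L}$ be the projection of $\mathcal T_j$ that deletes the $L-1$ frequencies with the smallest $|b_l|$, ties being broken in a fixed way. Define

$$\sigma_{j,L}=\eta\Big(\frac{\log n}n\Big)^{1/2}\min\big\{V(2^j),\ \tau_j^2/L\big\}^{1/2}.$$

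Call $h\in\mathcal T_j$ *feasible* if $\|\Pi_{j,L}(X_j-h)\|_\infty\le2\sigma_{j,L}$ for every $L$. The *index* of $h$ is the largest $L\le M_j$ such that

$$(L-1)\int_{\mathbb T^2}\min\{|h|/\sigma_{j,L},\,1\}^{\bar p}\le\frac18 . \tag{5}$$

The left side is nondecreasing in $L$ and vanishes at $L=1$.

Let $\hat h_j=0$ if $0$ is feasible. Otherwise let $\hat h_j$ be a feasible polynomial of maximal index. These polynomials form a nonempty compact set, from which we take the lexicographically first. Finally,

$$\hat f_n=\operatorname{Re}\sum_{j\le j_1}\hat h_j, \tag{6}$$

replaced by $0$ if its $L^p$-norm exceeds $n$. The construction does not involve $s,q,r$ or $D$. We make no claim about its computational cost.

### 2.4 Bessel zeros and Diophantine approximations

Let $\zeta_1<\zeta_2<\cdots$ be the positive zeros of $J_1$. McMahon's expansion (Olver et al., 2010, §10.21) gives

$$(4\zeta_k/\pi)^2=(4k+1)^2-\gamma_k,\qquad \gamma_k=\gamma+O(k^{-2}),\qquad \gamma=12/\pi^2. \tag{7}$$

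By the modulus and phase representation (ibid., §10.18), $|J_1(x)|\asymp x^{-1/2}\min_k|x-\zeta_k|$ for $x$ bounded away from zero. Put

$$\alpha=64a^2,\qquad F(l,z)=\alpha|l|^2-z^2 .$$

Since $(4/\pi)^2\{(2\pi a|l|)^2-\zeta_k^2\}=F(l,4k+1)+\gamma_k$, we obtain for $l\neq0$

$$|b_l|\asymp|l|^{-3/2}\min_{k\ge1}\big|2\pi a|l|-\zeta_k\big|\asymp|l|^{-5/2}\min_{k\ge1}\big|F(l,4k+1)+\gamma_k\big| . \tag{8}$$

The constants are locally uniform in $a$. In particular $|b_l|\ll|l|^{-3/2}$.

**Definition 2.** The radius $a$ is *resonant* if the circle $|x|=2a$ contains a point $u/k$ with $u\in\mathbb Z^2$, $k\ge1$, $\gcd(u_1,u_2,k)=1$ and $4\mid k$.

**Proposition 1.**

1. *Let $a$ be admissible and $a^2$ rational. For $N\ge2$, $V(N)\asymp N^6$ if $a$ is not resonant, and $V(N)\asymp N^6\log N$ if it is.*
2. *There is an absolute constant $\kappa>0$ with the following property. If $a$ is admissible and $a^2$ is irrational, then $V(N)/N^6\to\infty$, and $V(N)\ge N^{6+\kappa}$ for arbitrarily large $N$.*
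3. *There is a set $\mathcal A$ of admissible radii, of full Lebesgue measure, such that for $a\in\mathcal A$,*
$$\tau_j\ll2^{7j/2}(j+1)^3, \tag{9}$$
*and, for every $\varepsilon>0$ and all sufficiently large $N$,*
$$\min_{|l|\le N}|b_l|\le N^{-7/2+\varepsilon}. \tag{10}$$

The next proposition converts these estimates into rates.

**Proposition 2.** *Let $a$ be admissible and $N\ge1$. If $q<\infty$, then*
$$\mathcal R_n(a)\gg\min\big\{N^{-s},(V(N)/n)^{1/2}\big\}. \tag{11}$$
*If $p\le q\le\infty$, a linear estimator gives*
$$\mathcal R_n(a)\ll N^{-s}+(V(N)/n)^{1/2}. \tag{12}$$

## 3 Asymptotic results

### 3.1 The optimal radii

**Theorem 1.** *Let $1\le p\le q<\infty$ and $s>0$. If $a$ is admissible and $a^2$ is rational, then*
$$\mathcal R_n(a)\asymp\begin{cases}n^{-s/(2s+6)}&\text{if $a$ is not resonant},\\ (n^{-1}\log n)^{s/(2s+6)}&\text{if $a$ is resonant}.\end{cases}$$

**Theorem 2.** *Assume (4) and $q<\infty$. If $a^2$ is irrational, then $n^{s/(2s+6)}\mathcal R_n(a)\to\infty$. Moreover, with the absolute constant $\kappa$ of Proposition 1,*
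$$\limsup_{n\to\infty}\ n^{s/(2s+6+\kappa)}\,\mathcal R_n(a)>0 .$$

**Corollary 1.** *Let $1\le p\le q<\infty$ and $s>0$. Every radius satisfies $\mathcal R_n(a)\gg n^{-s/(2s+6)}$. The reverse inequality holds if and only if $a$ is admissible, $a^2$ is rational and $a$ is not resonant.*

**Remark 1.** The optimal radii form a countable set, whereas the badly approximable widths of the boxcar theory have Hausdorff dimension one. Among our rate results, only Theorem 2 and Corollary 1 depend on [LMWY].

### 3.2 Almost all radii

Define

$$\beta=\frac s{2s+7}\quad\text{if }s\ge\frac{7(1/q-1/p)}{1+2/p},\qquad \beta=\frac{s-2/q+2/p}{2s+5-4/q}\quad\text{otherwise}. \tag{13}$$

The first case includes every $q\ge p$. When $q\le p$, $\beta$ is the smaller of the two fractions.

**Theorem 3.** *Assume (4), and suppose that $p\le q$ or $q\le2$. For every $a\in\mathcal A$,*
$$\mathcal R_n(a)=n^{-\beta+o(1)}\qquad(n\to\infty).$$

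**Remark 2.** For $p\le q<\infty$, write the rate as $n^{-s/(2s+2\nu+2)}$, ignoring factors $n^{o(1)}$, so that $\nu$ is the degree of ill-posedness. The envelope of $(b_l)$ suggests $\nu=3/2$. In fact $\nu=2$ for admissible radii with rational square, and $\nu=5/2$ for almost all radii.

**Remark 3.** The lower bound of Theorem 3 also holds when $2<q<p$. We do not determine the exponent in that range.

### 3.3 Adaptation

**Theorem 4.** *Assume (4), and let $\widehat{\mathcal R}_n$ be the supremum of $(\mathbf E\|\hat f_n-f\|_p^p)^{1/p}$ over $B^s_{q,r}(D)$ for the estimator (6).*

*(a) If $a\in\mathcal A$ and $\min(p,q)\le2$, then $\widehat{\mathcal R}_n\ll n^{-\beta}(\log n)^5$.*

*(b) If $a$ is any admissible radius, $p\le2$ and $p\le q<\infty$, then $\widehat{\mathcal R}_n\ll(\log n)^{3/2}\,\mathcal R_n(a)$.*

## 4 Explicit radii

We do not know whether every radius with rational square is admissible. That would amount to the irrationality of all the numbers $(\zeta_k/\pi)^2$. The following is enough to supply many optimal radii.

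**Proposition 3.** *If $64a^2$ is an integer, then $a$ is admissible. The admissible, non-resonant radii with rational square are dense in $(0,\infty)$. The radius $1/4$ is not resonant, and the radius $1/8$ is.*

Thus, for $p\le q<\infty$:

| Radius | Order of $\mathcal R_n(a)$ |
|---|---|
| $a=1/4$ | $n^{-s/(2s+6)}$ |
| $a=1/8$ | $(n^{-1}\log n)^{s/(2s+6)}$ |
| $a$ drawn from a density | $n^{-s/(2s+7)+o(1)}$, almost surely |

**Remark 4.** At a given noise level, the known radius need only be close to an optimal radius $a_0$. By (8) and (18) below, $\min_k|2\pi a_0|l|-\zeta_k|\gg1/|l|$. Hence $|b_l(a)|\asymp|b_l(a_0)|$ for $|l|\le N$ whenever $|a-a_0|\le cN^{-2}$, with $c$ small. For $p\le q$, the proof of (12) then gives the rate $n^{-s/(2s+6)}$ uniformly over $|a-a_0|\le cn^{-1/(s+3)}$.

## 5 Proofs

### 5.1 Proof of Proposition 1, part 1

Let $\ell(N)=\log N$ if $a$ is resonant and $\ell(N)=1$ otherwise. Let $E=\{(l,z)\in\mathbb Z^2\times\mathbb Z: z\equiv1\bmod4\}$.

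**Lemma 1.** *Let $\alpha$ be rational. For $N\ge2$ and $1\le h\le N^2$,*
$$\#\{(l,z)\in E:\ N\le z\le2N,\ |F(l,z)|\le h\}\ll Nh\,\ell(N). \tag{14}$$
*For some constant $C$ and all large $N$,*
$$\#\{(l,z)\in E:\ N\le z\le CN,\ |F(l,z)|\le C\}\gg N\ell(N). \tag{15}$$

Extra logarithms in counts on special ternary quadrics are a known phenomenon; see Duke, Rudnick and Sarnak (1993). We give a direct proof because we need uniformity in $h$ and the exact effect of the congruence.

*Proof.* The map $(l,z)\mapsto x=(8al,z)$ takes $E$ to $\Lambda+\mathbf e$, where $\Lambda=8a\mathbb Z^2\times4\mathbb Z$ and $\mathbf e=(0,0,1)$. It takes $F$ to $Q(x)=x_1^2+x_2^2-x_3^2$. The dual lattice $\Lambda^*$ consists of the vectors $w=(u/(8a),k/4)$ with $(u,k)\in\mathbb Z^3$. Since $\alpha$ is rational, the bilinear form $B$ of $Q$ is, on $\Lambda^*$, either zero or at least some $c_0>0$ in absolute value.

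Let $\mathcal P$ be the set of primitive $w\in\Lambda^*$ with $Q(w)=0$ and $w_3>0$. Let $\mathcal P_0$ be the subset on which $w_3\in\mathbb Z$. The equation $Q(w)=0$ reads $|u/k|=2a$. Therefore $a$ is resonant exactly when $\mathcal P_0\neq\emptyset$.

*Step 1: boosts.* For an angle $\theta$, consider the orthonormal frame
$$v_\pm=(\pm\cos\theta,\pm\sin\theta,1)/\sqrt2,\qquad v_0=(-\sin\theta,\cos\theta,0).$$
In its coordinates, $Q(x)=x_0^2-2x_+x_-$. For $T\ge1$, let $g_\theta$ multiply $x_+,x_0,x_-$ by $T^{-1},1,T$ respectively. This map is symmetric and preserves both $Q$ and volume. The dual of $g_\theta\Lambda$ is $g_\theta^{-1}\Lambda^*$.

Write $w\in\mathcal P$ as $|w|v_-(\theta_w)$. For distinct $w,w'\in\mathcal P$,
$$c_0\le|B(w,w')|=|w||w'|\sin^2\frac{\theta_w-\theta_{w'}}2 .$$
So the elements of $\mathcal P$ of length at most $X$ have angles separated by $\gg1/X$, and there are $O(X)$ of them. Direct computation gives

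$$|g_\theta^{-1}w|=|w|\Big(T\sin^2\frac{\theta-\theta_w}2+\frac1T\cos^2\frac{\theta-\theta_w}2\Big),\qquad\int_0^{2\pi}\frac{d\theta}{|g_\theta^{-1}w|}=\frac{2\pi}{|w|}. \tag{16}$$

Put $\rho_0=\sqrt{c_0}/2$. If $w,w'\in\Lambda^*$ and both $|g_\theta^{-1}w|$ and $|g_\theta^{-1}w'|$ are at most $\rho_0$, then $|B(w,w')|<c_0$, and so $B(w,w')=0$. Hence, for each $\theta$, all nonzero vectors of this kind are integer multiples of a single element of $\mathcal P$.

*Step 2: the upper bound.* Take $R=\sqrt h$ and $T=N/R$. Let $x$ be counted in (14). Then $|(x_1,x_2)|$ differs from $x_3$ by at most $R^2/N$. If $\theta$ is within $1/T$ of the polar angle of $(x_1,x_2)$, it follows that $|x_+|\le4N$, $|x_0|\le3R$ and $|x_-|\le2R^2/N$. Thus $|g_\theta x|\le6R$.

Choose a radial Schwartz function $\phi\ge0$, with $\phi\ge1$ on $|x|\le6$, whose Fourier transform $\hat\phi(w)=\Phi(|w|)$ is supported in $|w|\le\rho_0$. The count in (14) is at most $T\int_0^{2\pi}\Sigma(\theta)\,d\theta$, where by Poisson summation
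$$\Sigma(\theta)=\sum_{x\in\Lambda+\mathbf e}\phi(g_\theta x/R)=\frac{R^3}{\operatorname{covol}\Lambda}\sum_{w\in\Lambda^*}\Phi\big(R|g_\theta^{-1}w|\big)e^{2\pi iw_3}.$$

If only $w=0$ contributes, then $\Sigma(\theta)\ll R^3$. Otherwise the sum runs over the multiples of one $w\in\mathcal P$, with $y=R|g_\theta^{-1}w|\le\rho_0$. Extend $\Phi$ to an even function. A second Poisson summation gives
$$\Big|\sum_{m\in\mathbb Z}\Phi(my)e^{2\pi imw_3}\Big|\ll\frac1y\sum_{m\in\mathbb Z}\Big(1+\frac{|m-w_3|}y\Big)^{-2}.$$
As $w_3\in\frac14\mathbb Z$, this is $O(1)$ if $w\notin\mathcal P_0$ and $O(1/y)$ if $w\in\mathcal P_0$. By (16), $y\le\rho_0$ forces $|w|\le\rho_0T$. The count is therefore
$$\ll TR^3\Big(1+\sum_{w\in\mathcal P_0,\ |w|\le\rho_0T}\frac1{|w|}\Big)\ll Nh\,\ell(N).$$

*Step 3: a lower bound of order $N$.* Let $\rho\le\rho_0$. By Step 1, the angles for which $g_\theta^{-1}\Lambda^*$ has a nonzero vector of length at most $\rho$ form a set of measure
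$$\ll\sum_{w\in\mathcal P,\ |w|\le\rho T}\Big(\frac\rho{T|w|}\Big)^{1/2}\ll\rho .$$
Fix $\rho$ so that this measure is at most $\pi$ for all $T$.

For every other $\theta$, the covering radius of $g_\theta\Lambda$ is at most a constant $C_1$, by (A1) in the Appendix. So some $x\in\Lambda+\mathbf e$ satisfies $|g_\theta x-2C_1v_+|\le C_1$. For large $T$, this point has $|Q(x)|\le9C_1^2$ and $x_3\asymp T$, and its polar angle is within $O(1/T)$ of $\theta$. We thus obtain $\gg T$ distinct points. Taking $T$ to be a suitable multiple of $N$ proves (15) in the non-resonant case.

*Step 4: the resonant lower bound.* Let $u/k$ be as in Definition 2, and regard $u$ as a Gaussian integer. It is not divisible by 2. Let $\omega$ range over the Gaussian integers of odd norm with coprime positive coordinates.

The integer vectors $(u\omega^2,k|\omega|^2)$ define pairwise non-proportional null vectors of $\Lambda^*$. The greatest common divisor of the coordinates of each is odd, so dividing by it gives an element of $\mathcal P_0$. There are $\gg X$ choices of $\omega$ with $|\omega|^2\le X$. By partial summation, for large $X$,

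$$\sum_{w\in\mathcal P_0,\ |w|\le X}|w|^{-1}\gg\log X. \tag{17}$$

Fix $w\in\mathcal P_0$ and use the frame at $\theta_w$. The plane $w^\perp$ is spanned by $v_+$ and $v_0$, and on it $Q(x)=x_0^2$. It meets $\Lambda+\mathbf e$, because $w\cdot\Lambda=\mathbb Z$ and $w\cdot\mathbf e\in\mathbb Z$. The lattice $\Lambda\cap w^\perp$ has covolume $\asymp|w|$.

Let $J=\operatorname{diag}(1,1,-1)$, so that $Jw=-|w|v_+$. As $\alpha$ is rational, a fixed integer $d\ge1$ satisfies $dJ\Lambda^*\subset\Lambda$ and $dJ\Lambda\subset\Lambda^*$. Hence $\Lambda\cap\mathbb Rv_+$ has a generator of length $\asymp|w|$. It follows that $(\Lambda+\mathbf e)\cap w^\perp$ is a union of progressions with step $\asymp|w|$, on lines $x_0=\text{const}$ that are $O(1)$ apart.

One of these lines has $|x_0|\ll1$. If $|w|\le N^{1/3}$, it carries $\gg N/|w|$ points with $N\le x_3\le2N$ and $Q(x)\ll1$. Their polar angles are within $O(1/N)$ of $\theta_w$, while the angles $\theta_w$ are separated by $\gg N^{-1/3}$. So different $w$ give different points, and (17) yields (15). $\square$

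We now prove part 1. The values of $F$ lie in a discrete subgroup of $\mathbb Q$, and $\gamma$ is irrational. By (7), for all large $k$ and all $l$,

$$|F(l,4k+1)+\gamma_k|\asymp1+|F(l,4k+1)| . \tag{18}$$

For large $|l|$, let $\zeta_k$ be the zero nearest to $2\pi a|l|$ and put $z=4k+1$. Then $z\asymp|l|$ and $|F(l,z)|\ll|l|$, and (8) gives $b_l^{-2}\asymp z^5(1+|F(l,z)|)^{-2}$. By (14), the terms with $N\le z\le2N$ contribute
$$\ll N^5\sum_{h=1,2,4,\dots}h^{-2}\,Nh\,\ell(N)\ll N^6\ell(N).$$
We sum this over dyadic $N$. The finitely many remaining terms are finite by admissibility, so $V(N)\ll N^6\ell(N)$.

Conversely, for large $N$ the points in (15) have distinct $l$, with $|l|\asymp N$. Each has $b_l^{-2}\gg N^5$ by (8). This gives the lower bound. $\square$

### 5.2 Proof of Proposition 1, part 2

**Lemma 2.** *There are absolute constants $A\ge1$ and $\kappa_0>0$ with the following property. For each admissible $a$ there are $c,C,R_0>0$ such that, whenever $R\ge R_0$ and $T\ge R^A$, at least one of the following holds:*

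*(i) $V(CT)\ge c\,T^6R^{\kappa_0}$;*

*(ii) $\alpha$ is within $1/T$ of a fraction with denominator at most $R^A$.*

*Proof.* We use (A4) and its notation. Take for $\Gamma$ the group of matrices in $\mathrm{SL}_3(\mathbb Z)$ congruent to the identity modulo 4, which is torsion-free. The space $X$ is then fixed, so $A_1$, $\kappa_1$ and the order $d$ of the Sobolev norm are absolute. Put $A=\max(2A_1,21)$ and $\kappa_0=\min\{1,\kappa_1/(d+2)\}$.

Define
$$g_0(l,z)=\alpha^{-1/3}\Big(\frac{z-8al_1}{\sqrt2},\ \pm8al_2,\ \frac{z+8al_1}{\sqrt2}\Big),$$
with the sign chosen so that $\det g_0=1$. Then $Q_1\circ g_0=\alpha^{-2/3}F$. The $H$-invariant cone $\mathcal C=\{y:Q_1(y)<0,\ y_3>0\}$ is the image under $g_0$ of $\{F<0,\ z>0\}$. Apply (A4) at $x_0=g_0\Gamma$.

*The first alternative of (A4) implies (i).* Choose $g_*\in G$ with $g_*\mathbf e\in\mathcal C$ and $Q_1(g_*\mathbf e)=-\alpha^{-2/3}\gamma$. Let $\mathcal O$ be a small neighbourhood of $g_*$ that injects into $X$, with $\mathcal O\mathbf e$ relatively compact in $\mathcal C$.

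Take smooth functions $\psi$ and $\omega$ with values in $[0,1]$, compactly supported in $\mathcal O$ and $(-1,1)$ respectively, with $\psi(g_*)=\omega(0)=1$. For $\delta=R^{-\kappa_0}$, put
$$\varphi(g\Gamma)=\psi(g)\,\omega\Big(\frac{\alpha^{2/3}Q_1(g\mathbf e)+\gamma}\delta\Big)\qquad(g\in\mathcal O),$$
and $\varphi=0$ elsewhere.

The map $g\mapsto Q_1(g\mathbf e)$ is a submersion at $g_*$, so $\int\varphi\,dm_X\gg\delta$. Also $\mathcal S(\varphi)\ll\delta^{-d}$, so the error term in (A4) is $O(\delta^2)$. For $R_0$ large, it follows that $\varphi(D_Tu_tx_0)>0$ on a set of $t\in[0,1]$ of measure $\gg\delta$.

For each such $t$ there is $v=(l,z)\in\Gamma\mathbf e\subset E$ with
$$y=D_Tu_tg_0v\in\mathcal O\mathbf e,\qquad|F(v)+\gamma|\le\delta .$$
Since $y\in\mathcal C$, we have $z>0$. The vector $w=g_0v$ satisfies $w_3=Ty_3\asymp T$, $|w|\ll T$ and $w_2+tw_3=y_2=O(1)$. Thus $z\asymp|l|\asymp T$, and a given $v$ serves only a set of $t$ of measure $O(1/T)$.

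We obtain $\gg\delta T$ vectors $v$, and their components $l$ are distinct. By (7), (8) and $\delta\ge T^{-2}$, each has $|b_l|\ll T^{-5/2}\delta$. Hence $V(CT)\gg\delta T\cdot T^5\delta^{-2}$, which is (i).

*The second alternative of (A4) implies (ii).* In this case there is $g\in G$ with $\|g-g_0\|\ll T^{-5/4}$ such that $\Gamma_1=H\cap g\Gamma g^{-1}$ has covolume $O(R)$ in $H$. We show that $F'=Q_1\circ g$ is proportional to an integral form with coefficients $O(R^{20})$. This is an instance of the known relation between volume and discriminant (Einsiedler, Margulis and Venkatesh, 2009); we include a short argument.

Let $H\simeq\mathrm{PSL}_2(\mathbb R)$ act on the hyperbolic plane, and let $o$ be the point fixed by $H\cap\mathrm{SO}(3)$. An element that moves $o$ by a distance $\rho$ has norm $e^\rho$.

Every nontrivial element of $\Gamma_1$ moves $o$ by at least some $c_1=c_1(a)>0$. Indeed, $g$ lies in a fixed compact set and $\Gamma$ is discrete. If the bound failed, a limiting argument would give a nontrivial element of $\Gamma$ conjugate to a rotation, hence of finite order.

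Let $\rho\ge1$, and suppose that the elements moving $o$ by at most $2\rho$ generate a trivial or cyclic group. The Dirichlet domain of that group at $o$ is the complement of at most two half-planes, each at distance at least $c_1/2$ from $o$. It therefore contains a sector at $o$ whose angle is bounded below. The part of this sector within distance $\rho$ of $o$ has area $\gg e^\rho$ and injects into the quotient by $\Gamma_1$. So $e^\rho\ll R$.

Consequently $\Gamma_1$ contains two noncommuting elements of norm $O(R^2)$. As $\Gamma_1$ is torsion-free, they generate a non-elementary subgroup, which is Zariski dense in $H$. The quadratic forms fixed by the two corresponding matrices of $\Gamma$ are therefore exactly the multiples of $F'$.

This invariance condition is a linear system of rank five in six unknowns, with integer coefficients $O(R^4)$. Cramer's rule gives a nonzero integer solution of size $O(R^{20})$, as claimed. Finally, $-F'_{11}/F'_{33}=\alpha+O(T^{-5/4})$, which gives (ii) when $R_0$ is large. $\square$

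Let $\alpha$ be irrational. For fixed $R$, (ii) fails for all large $T$. So $\liminf V(N)/N^6\gg R^{\kappa_0}$, and letting $R\to\infty$ proves the first assertion of part 2.

Next take $T=2^i$ and $R=T^{1/(3A)}$. Suppose that (ii) holds for all large $i$. The fractions at steps $i$ and $i+1$ differ by at most $2^{1-i}$, while the product of their denominators is at most $2^{(2i+1)/3}$. They must eventually coincide, which makes $\alpha$ rational. Hence (i) holds for infinitely many $i$, and we may take $\kappa=\kappa_0/(4A)$. $\square$

### 5.3 Proof of Proposition 1, part 3

It suffices to treat admissible $a$ in a compact interval $I\subset(0,\infty)$.

**Proof of (9).** Put $d_l(a)=\min_k|2\pi a|l|-\zeta_k|$. Uniformly in $l\ne0$ and $\delta>0$, the set $\{a\in I:d_l(a)\le\delta\}$ has measure $O(\delta)$. By the Borel–Cantelli lemma, almost every $a$ has $d_l(a)\ge|l|^{-3}$ for all but finitely many $l$. The same measure bound gives
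$$\int_I\ \sum_{0<|l|\le2^j}\min\{d_l(a)^{-1},|l|^3\}\,da\ll4^j(j+1).$$
By Markov's inequality and Borel–Cantelli, the integrand is $O(4^j(j+1)^3)$ for almost every $a$. Now (9) follows from (8).

**Proof of (10).** We use the second-moment method on a logarithmic scale, as in Bourgain (2016) and Blomer, Bourgain, Radziwiłł and Rudnick (2017). We restrict the search to frequencies $l=uw$ with a short integer factor $u$. As in Matomäki and Radziwiłł (2016), a small saving from the short factor then suffices, provided that the remaining factors satisfy a nearly optimal mean-square bound. That bound is Lemma 3.

Fix $0<\varepsilon<1/10$ and put
$$U=N^\varepsilon,\qquad K=N/U,\qquad T=K^3,\qquad S=U^{1/2}.$$
Let $B_0$ be a large constant depending on $I$. Choose independently and uniformly an integer $k\in[N/B_0,B_0N]$, a point $w\in\mathbb Z^2$ with $K\le|w|\le2K$, and an integer $u\in(U,2U]$. Let $\mu$ be the law of $\log(\zeta_k/|w|)$, and $\nu$ the law of $\log(\zeta_k/|uw|)$.

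**Lemma 3.** *For every $\delta>0$, $(\mu\otimes\mu)\{|x-x'|\le1/T\}\ll N^\delta/T$.*

*Proof.* In this proof $\delta$ may change from line to line. There are $\asymp N^2K^4$ quadruples $(k,k',w,w')$, and each value of $m=|w|^2$ arises $O(N^\delta)$ times. Put $\rho=\zeta_k^2/\zeta_{k'}^2$. For a suitable constant $C$, let $Z(k,k')$ be the number of integer pairs with
$$1\le m,m'\le4K^2,\qquad|m-\rho m'|\le C/K .$$
It suffices to show that

$$\sum_{k,k'}Z(k,k')\ll N^{2+\delta}K. \tag{19}$$

The pairs $(m,m')$ lie in a parallelogram of area $O(K)$ that is symmetric about the origin. If two of them are linearly independent, then $Z(k,k')\ll K$. The terms with $Z(k,k')\ll K$ contribute $O(N^2K)$ to (19).

Group the remaining terms according to $Y\le Z(k,k')<2Y$, with $Y$ dyadic and $K\le Y\le4K^2$. For such $(k,k')$, all the pairs are positive multiples of one primitive pair $(d,d')$, and some multiplier is at least $Y$. Thus
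$$1\le d,d'\le4K^2/Y,\qquad|d-\rho d'|\le C/(KY).$$
Put $z=4k+1$ and $z'=4k'+1$. Multiplying the last inequality by $(4\zeta_{k'}/\pi)^2$ and using (7), we find
$$h:=dz'^2-d'z^2=\gamma(d-d')+O\Big(1+\frac{N^2}{KY}\Big).$$

For given $(d,d')$, the integer $h$ therefore has $O(1+N^2/(KY))$ possible values. Each nonzero value arises from $O(N^\delta)$ pairs $(z,z')$, by (A2).

If $h=0$, coprimality gives $(d,d')=(e^2,e'^2)$ and $(z,z')=t(e,e')$ with positive integers $e,e',t$. The number of such solutions, over all $(d,d')$, is
$$\ll\sum_{e,e'\le2KY^{-1/2}}\frac N{\max(e,e')}\ll NKY^{-1/2}.$$

The contribution of the group to (19) is thus
$$\ll Y\Big\{N^\delta\frac{K^4}{Y^2}\Big(1+\frac{N^2}{KY}\Big)+\frac{NK}{Y^{1/2}}\Big\}\ll N^\delta(K^3+N^2K)+NK^2\ll N^{2+\delta}K .$$
There are $O(\log N)$ groups, and (19) follows. $\square$

Let $\phi$ be a smooth probability density supported in $[-1,1]$ and positive on $(-1,1)$. Write $\phi_Y(x)=Y\phi(Yx)$. Partition $\mathbb R$ into intervals $J$ of length $1/T$. By the Cauchy–Schwarz inequality and Lemma 3,

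$$\|\mu*\phi_Y\|_2^2\ll T\sum_J\mu(J)^2\ll N^\delta\qquad(1\le Y\le T). \tag{20}$$

With $\hat\nu(t)=\int e^{-itx}d\nu(x)$, we have $\hat\nu(t)=\hat\mu(t)\,\mathbf Eu^{it}$. By Plancherel's theorem,
$$\|\nu*\phi_T-\nu*\phi_S\|_2^2\asymp\int|\hat\mu(t)|^2\,|\mathbf Eu^{it}|^2\,\big|\hat\phi(t/T)-\hat\phi(t/S)\big|^2dt .$$
We split the integral into three ranges.

- For $|t|\le U^{1/4}$, the last factor is $O(t^2/S^2)$. This range contributes $O(U^{-1/4})$.
- For $U^{1/4}<|t|\le N^4$, (A3) gives $|\mathbf Eu^{it}|\ll U^{-c}$, with $c=c(\varepsilon)>0$. By (20), this range contributes $O(U^{-2c}N^\delta)$.
- For $|t|>N^4$, the rapid decay of $\hat\phi$ and the bound $T\le N^3$ give $O(N^{-1})$.

Taking $\delta=c\varepsilon$, we obtain, for some $c'>0$,

$$\|\nu*\phi_T-\nu*\phi_S\|_2^2\ll N^{-c'} . \tag{21}$$

Let $x=\log(2\pi a)$ with $a\in I$. Recall that $\zeta_k=\pi k+O(1)$. If $B_0$ is large enough, then for every $u$ and $w$ there are $\gg N/S$ permitted values of $k$ with $|\log(\zeta_k/|uw|)-x|\le1/(2S)$. Hence $\nu*\phi_S(x)\gg1$.

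By (21), $\nu*\phi_T(x)>0$ except for a set of $a\in I$ of measure $O(N^{-c'})$. For each non-exceptional $a$, there are $k$ and $l=uw$ with
$$N\le|l|\le4N,\qquad\big|2\pi a|l|-\zeta_k\big|\ll N/T=N^{-2+3\varepsilon}.$$
Then $|b_l|\ll N^{-7/2+3\varepsilon}$ by (8). Apply Borel–Cantelli along $N=2^i$, and let $\varepsilon$ run through a sequence tending to zero. Since the left side of (10) is monotone in $N$, this proves (10). $\square$

### 5.4 Proof of Proposition 2

For (12), choose $j$ with $2^j\le N<2^{j+1}$ and use the estimator $\sum_l\chi(2^{-j}l)b_l^{-1}y_le_l$. Since $p\le q$, its bias has $L^p$-norm $O(N^{-s})$. At each point, its random error is Gaussian with variance at most $V(N)/n$. This proves (12).

For (11), let $Z=n^{-1/2}\sum_{|l|\le N}b_l^{-1}\xi_le_l$. This is a real stationary Gaussian field with pointwise variance $v^2=V(N)/n$. When $f$ has spectrum in $|l|\le N$, the statistic $f+Z$ is sufficient.

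Take the prior $f=\lambda Z'$, where $Z'$ is an independent copy of $Z$ and $\lambda v=c\min(v,N^{-s})$, with $0<c\le1$. Since $q<\infty$, we have $\mathbf E\|\Delta_jf\|_q\ll\lambda v$. Also $\Delta_jf=0$ when $2^j>4N$. The expected Besov norm is therefore $O(c)$. For $c$ small, the prior gives $B^s_{q,r}(D)$ probability at least $3/4$.

Given the data, $f(t)$ is Gaussian with variance $\lambda^2v^2/(1+\lambda^2)\ge\lambda^2v^2/2$. So, for any estimator and any $t$,
$$P\big(|\hat f(t)-f(t)|\le\lambda v/10\big)\le1/8 .$$
By Markov's inequality, the set of such $t$ has measure at most $1/2$ with probability at least $3/4$. Hence, with probability at least $1/2$, both $f\in B^s_{q,r}(D)$ and $\|\hat f-f\|_1\ge\lambda v/20$. This proves (11). $\square$

### 5.5 Proofs of Theorems 1, 2 and 3

**Proof of Theorem 1.** Combine Proposition 2 with part 1 of Proposition 1, taking $N=(n/\ell(n))^{1/(2s+6)}$. $\square$

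**Proof of Theorem 2 and Corollary 1.** If $b_l=0$, then $0$ and a small multiple of $\cos(2\pi l\cdot t)$ generate the same data, so the risk is bounded below. We may therefore assume that $a$ is admissible.

Take $N=\varepsilon n^{1/(2s+6)}$ in (11). Since $V(N)/N^6\to\infty$,
$$\liminf_n n^{s/(2s+6)}\mathcal R_n(a)\ge c\,\varepsilon^{-s},$$
with $c$ independent of $\varepsilon$. Letting $\varepsilon\to0$ gives the first assertion. For the second, take $N$ with $V(N)\ge N^{6+\kappa}$ and $n=\lfloor N^{2s+6+\kappa}\rfloor$ in (11).

The corollary follows from Theorems 1 and 2 and the observation on inadmissible radii. $\square$

**Proof of Theorem 3.** The standard two-point argument (Tsybakov, 2009, Chapter 2) gives $\mathcal R_n(a)\gg\|f\|_p$ for any $f\in B^s_{q,r}(D)$ with $n\|f\star b\|_2^2\le1$.

First take $N=n^{1/(2s+7)}$, a frequency $l$ as in (10), and $f(t)=cN^{-s-\varepsilon}\cos(2\pi l\cdot t)$. For small $c$ both requirements hold. Hence $\mathcal R_n(a)\gg n^{-(s+\varepsilon)/(2s+7)}$ for every $\varepsilon>0$.

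Next let $q<p$ and $\psi_j=\sum_l\chi_j(l)e_l$, so that $\|\psi_j\|_m\asymp4^{j(1-1/m)}$ for $1\le m\le\infty$. For small $c$, the function $f=c\,2^{-j(s+2-2/q)}\psi_j$ belongs to the ball. Using $|b_l|\ll|l|^{-3/2}$, we have
$$\|f\star b\|_2\ll c\,2^{-j(s+5/2-2/q)},\qquad\|f\|_p\asymp2^{-j(s-2/q+2/p)} .$$
The choice $2^j\asymp n^{1/(2s+5-4/q)}$ gives the second exponent in (13). Together, the two constructions show that $\mathcal R_n(a)\ge n^{-\beta-o(1)}$.

If $p\le q$, the upper bound follows from (12), (9) and $V(2^j)\le\tau_j^2$. If $q\le2$, it follows from Theorem 4(a), proved next. $\square$

### 5.6 Proof of Theorem 4

In both parts $\min(p,q)\le2$. For the upper bound we may replace $q$ by $\min(p,q)$, since this enlarges the ball and leaves $\beta$ unchanged. So assume $q\le\bar p$, and put $s'=s-2/q+2/p>0$.

*Step 1: the noise.* Every frequency retained by $\Pi_{j,L}$ has $|b_l|^{-1}\le\tau_j/L$. The sum of $b_l^{-2}$ over these frequencies is therefore at most $\min\{V(2^j),\tau_j^2/L\}$. Treating real and imaginary parts separately, we obtain at each point $t$
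$$P\big(|\Pi_{j,L}(X_j-\Delta_jf)(t)|>\sigma_{j,L}/2\big)\le4n^{-\eta^2/16}.$$
By Bernstein's inequality, the sup-norm on $\mathcal T_j$ is at most twice the maximum over a grid of $O(4^j)$ points. There are $O(n^4)$ choices of $j$, $L$ and grid point. Hence the event
$$\mathcal E=\big\{\|\Pi_{j,L}(X_j-\Delta_jf)\|_\infty\le\sigma_{j,L}\ \text{for all }j\le j_1\text{ and }L\le M_j\big\}$$
has $P(\mathcal E^c)\ll n^{-2p}$. Since $\|\hat f_n\|_p\le n$ and $\|f\|_p\ll1$, its complement contributes $O(1/n)$ to the risk.

From now on we work on $\mathcal E$. Fix $j\le j_1$ and drop it from the notation. Put $g=\Delta_jf$, $u=\hat h-g$ and $\rho=D2^{-js}$, so that $\|g\|_q\le\rho$. Let $L$ be the index of $g$, and write $\sigma=\sigma_L$.

*Step 2: an uncertainty inequality.* We claim that

$$\|u\|_p\ll\sigma L^{-1/p}. \tag{22}$$

The argument is of the type used by Donoho and Stark (1989). Since $g$ is feasible, $\hat h$ has index at least $L$. So both functions satisfy (5) at $L$, and $\|\Pi_Lu\|_\infty\le4\sigma$. This proves (22) if $L=1$.

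Let $L\ge2$ and put $m=(L-1)^{1/\bar p}\|u\|_{\bar p}$. The polynomial $u-\Pi_Lu$ has at most $L-1$ frequencies. The Hölder and Hausdorff–Young inequalities give
$$\|u\|_\infty\le4\sigma+m .$$
By (5), the set where $|g|>\sigma$ or $|\hat h|>\sigma$ has measure at most $1/(4(L-1))$. Splitting $u$ over this set and its complement, and using (5) on the complement, gives
$$m\le4^{-1/\bar p}\|u\|_\infty+2\cdot8^{-1/\bar p}\sigma\le\tfrac12\|u\|_\infty+\sigma .$$
Therefore $\|u\|_\infty\le10\sigma$ and $m\le6\sigma$. Interpolation between $L^{\bar p}$ and $L^\infty$ proves (22).

*Step 3: using the size of $g$.* We claim also that

$$\|u\|_p\ll\rho L^{1/q-1/p}. \tag{23}$$

If $L<M$, then (5) fails for $g$ at $L+1$. As $q\le\bar p$, this implies $L(\rho/\sigma_{L+1})^q>1/8$. Since $\sigma\le\sqrt2\,\sigma_{L+1}$, we get $\sigma\ll\rho L^{1/q}$, and (23) follows from (22). The same conclusion holds if $L=M$ and $\sigma\le\rho M^{1/q}$.

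In the remaining case, $L=M$ and $\rho M^{1/q}<\sigma_M$. For every $L'\le M$, the Hausdorff–Young inequality gives $\|\Pi_{L'}g\|_\infty\le M^{1/q}\rho\le\sigma_{L'}$. So $0$ is feasible and $\hat h=0$. Then $\|u\|_p=\|g\|_p\le\rho M^{1/q-1/p}$, which is (23).

*Step 4: summing over levels.* Put $\lambda_j=\eta\tau_j(n^{-1}\log n)^{1/2}$ and $\vartheta=(1/2+1/p)/(1/2+1/q)\in(0,1]$. By (22), $\|u\|_p\ll\lambda_jL^{-1/2-1/p}$. In the geometric mean of this bound and (23), with weights $1-\vartheta$ and $\vartheta$, the powers of $L$ cancel. Using also $1\le L\le M_j$, we obtain

$$\|\hat h_j-\Delta_jf\|_p\ll\min\big\{\sigma_{j,1},\ \lambda_j^{1-\vartheta}2^{-js\vartheta},\ 2^{-js'}\big\}. \tag{24}$$

The last term is summable in $j$, so for large $n$ the truncation in (6) does not occur on $\mathcal E$. The levels above $j_1$ contribute $O(n^{-s'})$.

*(a)* By (9), $\sigma_{j,1}\le\lambda_j\ll\varepsilon_n2^{7j/2}$, where $\varepsilon_n=n^{-1/2}(\log n)^{7/2}$. Substitute this bound in (24), and put
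$$N_1=\varepsilon_n^{-1/(s+7/2)},\qquad N_2=\varepsilon_n^{-1/(s+5/2-2/q)}.$$
For $2^j\le N_1$, the first term is at most $N_1^{-s}$. For $2^j\ge N_2$, the third term is at most $N_2^{-s'}$. The middle term is a constant times a power of $2^j$, and it takes these two values at $N_1$ and $N_2$.

Thus every level contributes $\ll\max(N_1^{-s},N_2^{-s'})=\varepsilon_n^{2\beta}$. There are $O(\log n)$ levels, and $\beta\le\min(1/2,s')$. This proves (a).

*(b)* Here $s'=s$. By (24), and by (11) applied to the original ball, each level contributes
$$\ll(\log n)^{1/2}\min\big\{(V(2^j)/n)^{1/2},2^{-js}\big\}\ll(\log n)^{1/2}\,\mathcal R_n(a).$$
Since $|b_l|\ll|l|^{-3/2}$, we have $V(N)\gg N^5$. So (11) gives $\mathcal R_n(a)\gg n^{-s/(2s+5)}$, which absorbs the terms $n^{-1}$ and $n^{-s}$. Summing over the levels proves (b). $\square$

### 5.7 Proof of Proposition 3

Hankel's expansion with its remainder bounds (Olver et al., 2010, §10.17(iii)) gives
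$$J_1(x)=\Big(\frac2{\pi x}\Big)^{1/2}\big\{P_0(x)\sin(x-\pi/4)+P_1(x)\cos(x-\pi/4)\big\},$$
where
$$1\le P_0(x)\le1+\frac{15}{128x^2},\qquad\frac3{8x}-\frac{105}{1024x^3}\le P_1(x)\le\frac3{8x}.$$

Every positive zero $x$ exceeds 3. It satisfies $x+\theta=(m+1/4)\pi$ for an integer $m$, where $\theta=\arctan(P_1/P_0)$ and, by the bounds above, $0.35\le x\theta\le0.375$. Hence
$$(4m+1)^2-(4x/\pi)^2=\frac{16}{\pi^2}(2x\theta+\theta^2)\in(1,2).$$
So $(4\zeta_k/\pi)^2$ is never an integer. As $b_l=0$ means $\alpha|l|^2=(4\zeta_k/\pi)^2$ for some $k$, every positive integer $\alpha$ gives an admissible radius.

If $a$ is resonant, then $\alpha=16|u|^2/k^2$ with $4\mid k$ and $4\nmid|u|^2$. The 2-adic valuation of $\alpha$ is then at most 1. In particular $a=1/4$, for which $\alpha=4$, is not resonant. The point $(1/4,0)$ shows that $a=1/8$ is resonant.

Since $\gamma$ is irrational, there are arbitrarily large odd $d$ such that $d\gamma$ is at distance at least $1/4$ from $\mathbb Z$. Suppose that $\alpha=m/d$ gives an inadmissible radius. Then
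$$m|l|^2=d(4k+1)^2-d\gamma_k$$
for some $l$ and $k$. So $d\gamma_k$ is an integer, and (7) forces $k\ll d^{1/2}$.

Thus $m$ divides one of $O(d^{1/2})$ positive integers of size $O(d^2)$. By the divisor bound, only $O(d^{2/3})$ values of $m$ are excluded. Any fixed interval of $(0,\infty)$ contains $\gg d$ fractions $m/d$ with $4\mid m$, and these give non-resonant radii. Letting $d\to\infty$ proves density. $\square$

## Appendix: Quoted results

**(A1) Transference** (Banaszczyk, 1993). For a lattice in $\mathbb R^3$, the covering radius times the length of a shortest nonzero dual vector is bounded by an absolute constant.

**(A2) Binary forms** (see Vaughan and Wooley, 1995). Let $d,d',h$ be nonzero integers. For every $\delta>0$, the equation $dx^2-d'y^2=h$ has $O_\delta(|dd'hX|^\delta)$ integer solutions with $1\le x,y\le X$.

**(A3) Exponential sums.** For each $C\ge1$ there is $c>0$ such that
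$$\Big|\sum_{U<u\le2U}u^{it}\Big|\ll_C U^{1-c}\qquad(U^{1/4}\le|t|\le U^C).$$
For $|t|\le U$ this is the Kusmin–Landau inequality. For larger $|t|$ it is van der Corput's $m$-th derivative test, with $m\ge2$ chosen so that $U^{-3/2}\le|t|U^{-m}\le U^{-1/2}$; see Titchmarsh (1986, Chapter 5).

**(A4) Effective equidistribution** ([LMWY], Theorem 1.1, for $\mathrm{SL}_3(\mathbb R)$). Let $G=\mathrm{SL}_3(\mathbb R)$, let $\Gamma$ be an arithmetic lattice, and let $X=G/\Gamma$. Write $m_X$ for the invariant probability measure, and measure distances and volumes with the metric induced by the standard right-invariant metric on $G$. Put $Q_1(y)=y_2^2-2y_1y_3$, $H=\mathrm{SO}(Q_1)^\circ$ and
$$D_T=\begin{pmatrix}T&0&0\\0&1&0\\0&0&T^{-1}\end{pmatrix},\qquad u_t=\begin{pmatrix}1&t&t^2/2\\0&1&t\\0&0&1\end{pmatrix}.$$
There are constants $A_1,\kappa_1>0$ and a Sobolev norm $\mathcal S$, depending only on $X$, with the following property. For every $x_0\in X$, every $R$ sufficiently large in terms of $x_0$, and every $T\ge R^{A_1}$, at least one of the following holds.

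1. For all $\varphi\in C_c^\infty(X)$,
$$\Big|\int_0^1\varphi(D_Tu_tx_0)\,dt-\int\varphi\,dm_X\Big|\le\mathcal S(\varphi)R^{-\kappa_1}.$$
2. Some $x\in X$ has a periodic orbit $Hx$ of volume at most $R$ and satisfies $d_X(x,x_0)\le R^{A_1}(\log T)^{A_1}T^{-2}$.
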